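\documentclass[aps,pra,amsmath,onecolumn,amssymb]{revtex4}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\bF}{{\bf F}}
\newcommand{\by}{{\bf y}}
\newcommand{\br}{{\bf r}}
\newcommand{\bz}{{\bf z}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\cO}{{\cal O}}
\newcommand{\tO}{\tilde{\cal O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Quantum Data-Fitting by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the quantum data-fitting theorem of Wiebe, Braun and Lloyd (Phys.~Rev.~Lett.~{\bf 109}, 050505 (2012)). Given oracle access to a sparse, well-conditioned design matrix and copies of a data state, a quantum computer can efficiently estimate the quality of the least-squares fit. If the fitted part of the data is not too small, as the original analysis also requires, it can prepare the fit parameters as a state and learn them when they are few. The proof writes the data as a fixed vector of a quantum walk plus a term on which sums of powers of the walk telescope. It needs no Hamiltonian simulation, eigenvalue estimation, approximation theory or amplitude amplification, and in the original setting it lowers all three query bounds.
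\end{abstract}
\maketitle

A least-squares fit splits a data set into a part that a model explains and a residual orthogonal to everything the model can produce. The first part determines the fit parameters, and the length of the second tells us whether the model is any good. Wiebe, Braun and Lloyd (WBL in the following) showed that a quantum computer can gain access to both for exponentially large data sets, provided that the data arrive as a quantum state and the model is sparse and well conditioned~\cite{WBL}. Their proof builds on the linear-systems algorithm of Harrow, Hassidim and Lloyd~\cite{HHL}. It combines sparse Hamiltonian simulation, an error analysis of phase estimation, amplitude amplification and, for reading out the parameters, compressed sensing.

Other routes have been found since. Childs, Kothari and Somma~\cite{CKS} invert a matrix by taking a linear combination of steps of a quantum walk. Their argument, which is the closest to ours, approximates $1/x$ by $(1-(1-x^2)^b)/x$, expands this in Chebyshev polynomials with binomial tail probabilities as coefficients, and truncates the expansion with a concentration bound. The polynomials are then obtained from the two-dimensional invariant subspaces of the walk. One can instead use the polynomial of Chebyshev iteration~\cite{GKS}, or invoke quantum singular value transformation~\cite{GSLW}. Faster regression algorithms were derived from improved matrix inversion in~\cite{Wang,CGJ}, and the optimal query complexity for invertible sparse systems is now known~\cite{BHK}. There are also solvers designed for simplicity. Dalzell's~\cite{Dalzell} rests on singular value transformation and assumes that the residual is zero. Kay and Tamon's~\cite{KT} uses continuous-time evolution and perturbation theory. Shang's~\cite{Shang} treats invertible matrices and calls a Lindbladian simulation algorithm.

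Here we work directly with the splitting that defines the fit. Embedded in the space of the standard quantum walk $W$, it takes the form
\[
\text{data}=\text{residual}+(1-W)\,\text{parameters},
\]
up to a known factor in the last term, and $W$ fixes the residual. Averaging powers of $W$ therefore isolates the residual, while summing them telescopes and exposes the parameters. One norm estimate, Eq.~\eqref{eq:decay}, controls the error in both cases. Neither the matrix nor the walk is ever diagonalized. Our aim is a simple proof: the bounds improve on those of WBL, but not on the best ones known.

The building blocks are borrowed. The walk comes from Szegedy~\cite{Szegedy}, Childs~\cite{Childs} and Berry and Childs~\cite{BC}, with the isometries of~\cite{GSLW}, and the circuit that averages its powers is a linear combination of unitaries~\cite{CW}. Splitting a vector into a fixed part and a telescoping part is the classical proof of von Neumann's mean ergodic theorem. For products of two reflections, the same mechanism underlies the effective spectral gap lemma~\cite{LMRSS}, and a pseudoinverse appears as the catalyst in the transducer version of that lemma~\cite{ARZ}. Repeating a uniform average to suppress an error exponentially is also a known device; see~\cite{MNRS} and the smoothed clocks of~\cite[Sec.~3.3]{Low}. What we add is the observation that these ideas yield both the fit parameters and the fit quality in a few lines. Everything the three algorithms need is proved below.

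\emph{Least-squares fitting}---
We wish to fit data $\by\in\mathbb{C}^N$, taken at points $x_1,\ldots,x_N$, by a linear combination of functions $f_1,\ldots,f_M$. The design matrix $\bF_{ij}=f_j(x_i)$ has at most $s$ nonzero entries in each row and column. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. As in~\cite{HHL,WBL}, the problem is scaled so that $|\by|=1$ and
\begin{equation}
\|\bF\|\le1,\qquad \|(\bF^\dagger\bF)^{-1}\|\le\kappa^2 .\label{eq:scale}
\end{equation}
Put $\blam=(\bF^\dagger\bF)^{-1}\bF^\dagger\by$ and $\br=\by-\bF\blam$, so that
\begin{equation}
\by=\br+\bF\blam,\qquad \bF^\dagger\br=0.\label{eq:normal}
\end{equation}
Then $|\by-\bF\bz|^2=|\br|^2+|\bF(\blam-\bz)|^2$ for every $\bz$. Hence $\blam$ is the optimal parameter vector, and the least-squares error is $E=|\br|^2=1-|\bF\blam|^2$. Equations~\eqref{eq:scale} and~\eqref{eq:normal} also give
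\begin{equation}
|\bF^\dagger\by|\le|\bF\blam|\le|\blam|\le\kappa.\label{eq:sizes}
\end{equation}

The cost of preparing $\ket{\blam}=\blam/|\blam|$ depends on a lower bound $\mu\in(0,1]$ for $|\blam|$. The appendix shows that no algorithm can avoid such a dependence. WBL normalize $|\bF^\dagger\by|$ to $1$, and when they count repetitions they take it to be at least of order $1/\kappa$. By~\eqref{eq:sizes}, both conventions are covered by $\mu=\Omega(1/\kappa)$. We keep $\mu$ general and set $\mu=1/\kappa$ in comparisons.

The theorem of WBL consists of three algorithms, which prepare $\ket{\blam}$, estimate the fit quality, and learn a fit with few parameters. We state and prove each in turn. Throughout, $\epsilon,\delta\in(0,1)$, and $\tO$ hides factors polylogarithmic in $s$, $\kappa$ and whichever of $1/\epsilon$, $1/\delta$, $1/\mu$ the algorithm takes as input.\\

\emph{1. Fitting Algorithm}---
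The first algorithm applies a weighted average of powers of the walk to the data and postselects.

{\flushleft\emph{Input}: Copies of $\ket{\by}$, the bounds $s$ and $\kappa$, a number $\mu\in(0,1]$ with $\mu\le|\blam|$, and a tolerance $\epsilon$.}

{\flushleft\emph{Output}: A pure state, the same in every run, within Euclidean distance $\epsilon$ of $\ket{\blam}$.}

{\flushleft\emph{Computational Model}: A query, which may be made in superposition, returns one bit of the position or value of the $\ell$th nonzero entry in a given row or column of $\bF$. This is row access to the Hermitian matrix with off-diagonal blocks $\bF$ and $\bF^\dagger$ that WBL simulate. We assume either that entries are listed in order of position or that positions can be computed in place, as in the method of~\cite{BC} from which WBL obtain their bounds linear in $s$. If neither holds, our query bounds are multiplied by $s$.}

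{\flushleft\emph{Query Complexity}: The expected number of queries is}
\begin{equation}
\tO\left(\log(N)\,s\kappa^3/\mu^2\right).\label{eq:cost1}
\end{equation}
For $\mu=1/\kappa$ this is $\tO(\log(N)s\kappa^5)$, which implies both bounds of WBL, $\tO(\log(N)s^3\kappa^6/\epsilon)$ and $\tO(\log(N)s\kappa^6/\epsilon^2)$. Here and below, their bounds cubic in $s$ follow even with the extra factor $s$.

\emph{Analysis of Algorithm}---
Pad the list of nonzero positions in each row and column to length $s$, using distinct dummy positions whose entries are zero. Define
\begin{align}
R\ket{i}&=\frac1{\sqrt s}\sum_{j\in{\rm row}(i)}\ket{i,j}\left(\bF_{ij}^*\ket0+\sqrt{1-|\bF_{ij}|^2}\,\ket1\right),&&1\le i\le N,\nonumber\\
C\ket{j}&=\frac1{\sqrt s}\sum_{i\in{\rm col}(j)}\ket{i,j}\ket0,&&1\le j\le M.\label{eq:RC}
\end{align}
Each map retains its input label, so both are isometries, and $R^\dagger C=\bF/s$. The walk is the unitary
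\begin{equation}
W=(1-2RR^\dagger)(2CC^\dagger-1).
\end{equation}
By a \emph{step} we mean an application of $R$, of controlled $W$, or of $C^\dagger$ by postselection. A step costs $\tO(\log N)$ queries. The standard circuit is recalled in the appendix.

Since $2CC^\dagger-1$ fixes the range of $C$, we have $WC=C-2RR^\dagger C$. Since $1-2RR^\dagger$ negates the range of $R$, we have $W^\dagger R=R-2CC^\dagger R$. That is,
\begin{equation}
(1-W)\,C=\frac2s\,R\,\bF,\qquad (1-W^\dagger)\,R=\frac2s\,C\,\bF^\dagger.\label{eq:two}
\end{equation}
Together with $C^\dagger R=\bF^\dagger/s$, these identities turn~\eqref{eq:normal} into
\begin{equation}
R\by=R\br+\frac s2(1-W)\,C\blam,\qquad WR\br=R\br,\qquad C^\dagger R\br=0.\label{eq:split}
\end{equation}
Apply $C^\dagger\sum_{t=0}^{T-1}W^t$ to the first equation. The residual drops out and the other term telescopes, so for every integer $T\ge0$,
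\begin{equation}
C^\dagger\sum_{t=0}^{T-1}W^tR\by=\frac s2\left(\blam-C^\dagger W^TC\blam\right).\label{eq:tele}
\end{equation}

\emph{Removing the boundary term}---
We make the last term of~\eqref{eq:tele} small by averaging over $T$. Let $L=\lceil2s\kappa\rceil$, and let $T$ be the sum of $2k+1$ independent uniform samples from $\{0,\ldots,L-1\}$. Then
\begin{equation}
\Ex\,W^T=G^{2k+1},\qquad\text{where}\quad G=\frac1L\sum_{t=0}^{L-1}W^t.
\end{equation}
Clearly $\|G\|\le1$. The operators $(1-W)G=(1-W^L)/L$ and $(1-W^\dagger)G=-W^\dagger(1-W)G$ both have norm at most $2/L$. Thus $D=(1-W^\dagger)(1-W)$, which commutes with $G$, satisfies $\|G^2D\|\le4/L^2$. On the other hand,~\eqref{eq:two} gives $DC=(4/s^2)\,C\,\bF^\dagger\bF$, and therefore $C=(s^2D/4)^k\,C\,(\bF^\dagger\bF)^{-k}$. It follows that
\begin{equation}
\|G^{2k}C\|=\left\|(s^2G^2D/4)^k\,C\,(\bF^\dagger\bF)^{-k}\right\|\le\left(\frac{s\kappa}{L}\right)^{2k}\le4^{-k}.\label{eq:decay}
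\end{equation}

\emph{Preparing $\ket{\blam}$}---
Let $n=(2k+1)(L-1)$ be the largest value of $T$. For a probability distribution $w$ on $\{0,\ldots,n\}$, put $\ket w=\sum_t\sqrt{w_t}\ket t$. The \emph{averaging circuit} prepares $\ket w\otimes R\ket{\by}$, applies $\sum_t\ket t\bra t\otimes W^t$, and accepts if a measurement finds the first register in the state $\ket w$. This takes $n+1$ steps and leaves the unnormalized state
\begin{equation}
\sum_t w_tW^tR\by,\label{eq:avg}
\end{equation}
whose squared norm is the probability of acceptance.

Run this circuit with $w_t=\Pr[T>t]/\Ex T$, where $\Ex T=n/2$, and then apply $C^\dagger$. Because $\sum_t\Pr[T>t]\,W^t=\Ex\sum_{t<T}W^t$, the expectation of~\eqref{eq:tele} shows that the resulting vector is
\begin{equation}
\frac sn\left(\blam-C^\dagger G^{2k+1}C\blam\right).\label{eq:out}
\end{equation}
Choose $k=\lceil\log_4(2/\epsilon)\rceil$. By~\eqref{eq:decay}, the vector in parentheses lies within $\epsilon|\blam|/2$ of $\blam$. The inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$ then shows that its normalization lies within $\epsilon$ of $\ket{\blam}$.

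Since $n\le2(2k+1)s\kappa$, the norm of~\eqref{eq:out} is at least $|\blam|/(4(2k+1)\kappa)$. We repeat with fresh copies of $\ket{\by}$ until an attempt succeeds. This takes $\cO(k^2\kappa^2/|\blam|^2)$ attempts on average, each of $\cO(ks\kappa)$ steps, which proves~\eqref{eq:cost1}.\hfill$\square$\\

\emph{2. Estimating Fit Quality}---
WBL measure the quality of the fit by the squared overlap between $\ket{\by}$ and the normalized fitted vector, which they estimate with a swap test. By~\eqref{eq:normal}, this overlap is $|\by^\dagger\bF\blam|^2/|\bF\blam|^2=|\bF\blam|^2=1-E$. We estimate $E$ directly, in the same computational model.

{\flushleft\emph{Input}: Copies of $\ket{\by}$, the bounds $s$ and $\kappa$, and a tolerance $\delta$. No lower bound on $|\blam|$ is needed.}

{\flushleft\emph{Output}: An estimate of $E$, and hence of $1-E$, that is within $\delta$ with probability at least $0.95$.}

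{\flushleft\emph{Query Complexity}:}
\begin{equation}
\tO\left(\log(N)\,s\kappa/\delta^2\right).\label{eq:cost2}
\end{equation}
The bound of WBL is $\tO(\log(N)s^3\kappa^4/(\epsilon\delta^2))$.

\emph{Algorithm}---
Take $k=\lceil\log_4(2/\delta)\rceil$, run the averaging circuit repeatedly with $w_t=\Pr[T=t]$, and report the fraction of runs that accept. By~\eqref{eq:split}, the vector~\eqref{eq:avg} is now
\begin{equation}
G^{2k+1}R\by=R\br+\frac s2\,(1-W)G\;G^{2k}C\blam.
\end{equation}
By~\eqref{eq:sizes} and~\eqref{eq:decay}, the last term has norm at most $(s/L)\,4^{-k}\kappa\le\delta/4$. The other two vectors have norm at most $1$, so their squared norms differ by at most $\delta/2$. These squared norms are the acceptance probability and $E$. By Chebyshev's inequality, $\cO(1/\delta^2)$ runs determine the acceptance probability within $\delta/2$ with the required confidence. Each run takes $\cO(ks\kappa)$ steps, which proves~\eqref{eq:cost2}.\hfill$\square$\\

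\emph{3. Learning $\blam$}---
Following WBL, we sample $\ket{\blam}$ to select $M'$ fit functions, fit again with those alone, and reconstruct the new parameter state. For a set $S$ of columns, let $\blam^S$ and $E^S$ be the parameters and the error of the fit restricted to $S$. Call $p(S)=\sum_{j\in S}|\lambda_j|^2/|\blam|^2$ the weight of $S$ in the full fit.

{\flushleft\emph{Input}: The inputs of algorithms 1 and 2, and a positive integer $M'\le M$.}

{\flushleft\emph{Output}: With probability at least $2/3$, all of the following: (i) a set $S$ of $M'$ fit functions whose weight is within $\epsilon$ of the largest possible; (ii) provided that the reduced fit also obeys $|\blam^S|\ge\mu$, a classical vector within $\epsilon$ of $\ket{\blam^S}$ up to a global phase; (iii) an estimate of $E^S$ within $\delta$.}

{\flushleft\emph{Computational Model}: That of algorithm 1, with oracles that can also be restricted to any $M'$ chosen columns, as in~\cite{WBL}.}

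{\flushleft\emph{Query Complexity}:}
\begin{equation}
\tO\left(\log(N)\,s\left(\frac{\kappa}{\delta^2}+\frac{M'^2\kappa^3}{\mu^2\epsilon^2}\right)\right).\label{eq:cost3}
\end{equation}
For $\mu=1/\kappa$ this implies the bound $\tO(\log(N)s^3[\kappa^4/(\epsilon\delta^2)+M'^2\kappa^6/\epsilon^3])$ of WBL. They too run algorithm 1 on the reduced problem, so their analysis also needs the proviso in (ii).

\emph{Algorithm}---
We use one fact from statistics. The empirical distribution $\hat q$ of $m$ independent samples from a distribution $q$ satisfies
\begin{equation}
\Ex\,|\hat q-q|^2=\frac1m\sum_jq_j(1-q_j)\le\frac1m.\label{eq:hist}
\end{equation}
Let $m$ be a sufficiently large constant times $M'/\epsilon^2$, and run algorithm 1 with tolerance $\epsilon/4$ throughout.

For (i), measure $m$ outputs of algorithm 1 in the computational basis and let $S$ consist of the $M'$ most frequent indices, breaking ties arbitrarily. The outcome distribution $q$ differs from $p$ by at most $\epsilon/4$ on every set. By~\eqref{eq:hist} and Markov's inequality, $|\hat q-q|\le\epsilon/(4\sqrt{M'})$ with probability at least $0.95$. In that case the Cauchy--Schwarz inequality shows that $\hat q$ and $p$ differ by at most $\epsilon/2$ on every set of size $M'$. Since $S$ maximizes $\hat q$ among these sets, (i) follows.

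Deleting columns preserves both sparseness and~\eqref{eq:scale}, so algorithm 2 gives (iii). Under the proviso in (ii), algorithm 1 supplies copies of a state $\psi$ within $\epsilon/4$ of $\ket{\blam^S}$. It remains to estimate $\rho=\psi\psi^\dagger$.

Label $S$ by the integers modulo $M'$. For each residue $c$, the pairs $a<b$ with $a+b\equiv c$ are disjoint. They define two orthonormal bases, one containing the vectors $(\ket a\pm\ket b)/\sqrt2$ and one containing $(\ket a\pm{\rm i}\ket b)/\sqrt2$, each completed by the unpaired computational basis vectors. The probabilities of the outcomes $+$ and $-$ for a pair differ by $2\,{\rm Re}\,\rho_{ab}$ in the first basis and by $-2\,{\rm Im}\,\rho_{ab}$ in the second. Measure $m$ copies in each of these $2M'$ bases, and $m$ more in the computational basis for the diagonal of $\rho$. Replacing probabilities by frequencies gives a Hermitian estimate $\hat\rho$.

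Errors $e_\pm$ in a pair of frequencies contribute $(e_+-e_-)^2/2\le e_+^2+e_-^2$ to the squared Hilbert--Schmidt error. Hence~\eqref{eq:hist} gives $\Ex\|\hat\rho-\rho\|_{\rm HS}^2\le(2M'+1)/m$, and $\|\hat\rho-\rho\|_{\rm HS}\le\epsilon/4$ with probability at least $0.95$. Output a unit vector $v$ minimizing $\|vv^\dagger-\hat\rho\|_{\rm HS}$, that is, a top eigenvector of $\hat\rho$. With its phase chosen so that $v^\dagger\psi\ge0$,
\begin{equation}
|v-\psi|\le\sqrt{2-2(v^\dagger\psi)^2}=\|vv^\dagger-\rho\|_{\rm HS}\le2\|\hat\rho-\rho\|_{\rm HS}\le\epsilon/2,
\end{equation}
which proves (ii).

We have called algorithm 2 once and algorithm 1 a total of $\cO(M'^2/\epsilon^2)$ times. Stop each of the two sampling stages if it exceeds $20$ times the expected cost allowed by~\eqref{eq:cost1}. This enforces~\eqref{eq:cost3} and, by Markov's inequality, adds at most $0.1$ to the failure probability. The total failure probability is at most $0.25$.\hfill$\square$

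\emph{Remark}: We have used only copies of $\ket{\by}$. If a unitary that prepares $\ket{\by}$ is available together with its inverse, one can also use amplitude amplification, which produces the accepted state of a circuit with acceptance probability $P$ in an expected $\cO(P^{-1/2})$ uses of the circuit and its inverse~\cite{BHMT}. Applied to~\eqref{eq:out}, it replaces $\kappa^3/\mu^2$ by $\kappa^2/\mu$ in~\eqref{eq:cost1} and~\eqref{eq:cost3}.

\appendix
\section{Implementing a Step}
We recall the usual sparse-matrix circuit~\cite{BC,GSLW}. To apply $R$ to $\ket i$, prepare $s^{-1/2}\sum_{\ell=1}^s\ket\ell$ and query the position $j$ and the value $\bF_{ij}$ of the $\ell$th entry of row $i$. If the row has fewer than $\ell$ nonzero entries, use the dummy position $M+\ell$ and the value zero. Rotate the last qubit as in~\eqref{eq:RC}, uncompute the value, and erase $\ell$ by reversibly locating $j$ in the list for row $i$. The erasure reads $\cO(\log(2s))$ positions by binary search if the list is ordered, and it is unnecessary if the oracle replaces $\ell$ by $j$ in place. Otherwise a scan reads $\cO(s)$ positions, which accounts for the extra factor $s$ mentioned in the text.

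This defines a unitary $U_R$ with $U_R\ket i\ket{0\cdots0}=R\ket i$, where clean workspace is suppressed on the right. Thus $1-2RR^\dagger=U_R(1-2\Pi)U_R^\dagger$, where $\Pi$ projects onto the span of the states $\ket i\ket{0\cdots0}$ with $1\le i\le N$ and requires no queries. The unitary $U_C$ and the other reflection are built in the same way. To apply $C^\dagger$, run $U_C^\dagger$ and postselect on a valid column index and zero ancillas. Since $M,s\le N$, a position has $\cO(\log N)$ bits.

Finally, suppose that the real and imaginary parts of each value are truncated toward zero after $b$ bits. The columns of $R$ have disjoint supports, so $R$ and $W$ change by $\cO(2^{-b/2})$ in norm. The vectors~\eqref{eq:avg} and~\eqref{eq:out} then change by $\cO(n2^{-b/2})$. The norm of~\eqref{eq:out} is $\Omega(\mu/(k\kappa))$, so $b=\cO(\log(2s\kappa/(\mu\epsilon)))$ makes the additional error in algorithm 1 at most $\epsilon$. Likewise, $b=\cO(\log(2s\kappa/\delta))$ makes the additional error in algorithm 2 at most $\delta$. Halving the tolerances absorbs these errors, and a step costs $\tO(\log N)$ queries.

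\section{Necessity of a Lower Bound on $|\blam|$}
Let $N=2M$, let $\by$ be the uniform unit vector, and let column $j$ of $\bF$ be $(\ket{2j-1}+z_j\ket{2j})/\sqrt2$. Here $z_j=-1$ except at one unknown index $j_*$, where $z_{j_*}=1$. Then $s=2$, $\kappa=1$ and $\blam=\ket{j_*}/\sqrt M$, and a query to $\bF$ can be simulated with $\cO(1)$ queries to $z$. Measuring any state within distance $1/2$ of $\ket{\blam}$ gives $j_*$ with probability greater than $3/4$. Finding one marked item among $M$ with bounded error requires $\Omega(\sqrt M)$ quantum queries~\cite{BBBV}. Preparing $\ket{\blam}$ therefore takes $\Omega(1/|\blam|)$ queries on these instances, and no bound polynomial in $\log N$, $s$, $\kappa$ and $1/\epsilon$ can hold without an assumption on the data.

\end{document}
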